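\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{A}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}\ }

\title{\textbf{Contraction of the mean-field Gibbs map\\
by translation of a Kantorovich potential}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aboubacrine Assadek \cite{AA} proved that the invariant measure map of the
overdamped mean-field Langevin dynamics contracts the distance $\W_1$ when
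convexity dominates the interaction. We give a short static proof, under the
same assumptions and with the same sharp constant. A translate of a
$1$-Lipschitz function is $1$-Lipschitz, so an optimal Kantorovich potential is
optimal among its own translates. The contraction follows from the
second-derivative test at this maximum. No diffusion, semigroup, Poisson
equation, functional inequality or regularization is involved. We also obtain
the fixed point in every $\PP_p$, $p\ge1$, and record brief coupling proofs of
the two exponential ergodicity theorems of \cite{AA}.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

This paper returns to the setting of \cite{AA,BGM}. Let $H$ be an energy on
probability measures over $\R^d$, with flat derivative
$U_\mu:=\frac{\delta H}{\delta m}(\mu,\cdot)$. The overdamped and kinetic
mean-field Langevin equations are
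\begin{equation}\label{eq:over}
dX_t=-\nabla U_{\mu_t}(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
and
\begin{equation}\label{eq:kin}
dX_t=V_t\,dt,\qquad
dV_t=-\big(A(V_t)+B(X_t)+\nabla U_{\mu_t}(X_t)\big)dt+\sqrt2\,dW_t.
\end{equation}
Here $\mu_t$ is the law of $X_t$, $W$ is a Brownian motion, and $A$ and $B$
model friction and confinement. Freezing the measure in \eqref{eq:over} gives a
linear diffusion with Gibbs measure
\begin{equation}
\Phi(\mu)(dx):=\frac{e^{-U_\mu(x)}\,dx}{\int e^{-U_\mu(y)}\,dy},
\end{equation}
so one looks for equilibria as fixed points of $\Phi$. Our subject is the main
theorem on this map, \cite[Theorem 1.1]{AA}, which says that $\Phi$ is a strict
$\W_1$-contraction. Its core is the inequality
\begin{equation}\label{eq:core}
\lambda\,\W_1(e^{-U_0},e^{-U_1})\le\|\nabla U_0-\nabla U_1\|_\infty
\end{equation}
for probability densities whose potentials have Hessians at least $\lambda I$.

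Several routes to \eqref{eq:core} are known. The proof in \cite{AA}
\emph{interpolates} between the two measures and writes the derivative as a
covariance. It then solves a \emph{Poisson equation} and bounds the gradient of
the solution by differentiating a stochastic flow. One can instead appeal to
\emph{functional inequalities}, such as those of Brascamp--Lieb \cite{BL} or
Otto--Villani \cite{OV}, which moves the work into the quoted result. Versions
with an $L^2$ or $L^1$ norm on the right appear in \cite{BGG} and
\cite[Theorem 5.2]{HKCB}.

The most direct earlier proof that we know is the \emph{synchronous coupling}
of Khudiakova, Maas and Pedrotti \cite[Theorem 2.1]{KMP}, which even bounds
$\W_\infty$. Its central computation is brief. Around it, one constructs two
diffusions, uses the stationarity of one and the convergence to equilibrium of
the other, and lets time tend to infinity. Potentials with unbounded Hessian,
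which \cite{AA} allows, are reached in \cite{KMP} by a further smoothing and
limiting argument.

We use only the optimality conditions of the problem that defines $\W_1$. Let
$(X,Y)$ be an optimal coupling and $f$ an optimal $1$-Lipschitz potential. The
first-order condition says that $\nabla f(X)=\nabla f(Y)$ points along $X-Y$.
The second-order condition says that $a\mapsto\E[f(X+a)-f(Y+a)]$ has
nonpositive Laplacian at $0$. With the monotonicity of $\nabla U_0$, these two
facts give \eqref{eq:core}.

The device of translating optimal potentials is not ours. Di Marino, Murro and
Radici \cite[Section 1.1]{DMR} use it to prove the \emph{five gradients
inequality} of \cite{DMSV}. Our inequality \eqref{eq:second} is the linear case
of that result for the distance cost, and we prove it in full. Related uses of
such dissipation inequalities occur along the Fokker--Planck flow in \cite{BGG}
and along the JKO scheme in \cite{CC}. What we add is the observation that one
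application to the two Gibbs measures themselves proves the contraction theorem,
with no evolution at all.

\head{Main contributions}
\begin{enumerate}
\item \texttt{The map $\Phi$.} We prove all of \cite[Theorem 1.1]{AA} from
Kantorovich--Rubinstein duality and calculus (Theorem~\ref{thm:main}). The
existence of a fixed point, stated there for $p=1$, is obtained for all
$p\ge1$. The same argument recovers the $\W_\infty$ bound of \cite{KMP} in our
setting (Remark~\ref{rem:infty}).
\item \texttt{The dynamics.} As a complement, we prove the two exponential
ergodicity theorems of \cite{AA} (Theorems~\ref{thm:over} and~\ref{thm:kin}).
For these the method is still the synchronous coupling of \cite{AA,BGM}, and
only the computations are shorter. We do not revisit propagation of chaos.
\end{enumerate}

\head{Plan of the paper} Section~\ref{sec:results} contains the assumptions,
the statements, comments and examples. Section~\ref{sec:pde} interprets the
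argument in terms of the Fokker--Planck equation. The proofs are in
Section~\ref{sec:proofs}. That of Theorem~\ref{thm:main} is entirely contained
in Section~\ref{sec:proofmain}.

\section{Assumptions and main theorems}\label{sec:results}

\subsection{Settings and assumptions}

\head{Settings} For $p\ge0$, let $\PP_p$ be the set of probability measures on
$\R^d$ with a finite moment of order $p$. We identify a density with its
measure, write $\W_q$ for the Wasserstein distance of order $q$, and write
$[g]_1$ for the Lipschitz constant of $g$. Throughout, $H:\PP_p\to\R$ has first
and second flat derivatives that are jointly continuous and $\mathcal C^2$ in
the space variables. By definition of the second flat derivative,
\begin{equation}\label{eq:flat}
U_\mu(x)-U_\nu(x)=\int_0^1\!\!\int
\frac{\delta^2H}{\delta m^2}\big(s\mu+(1-s)\nu,x,y\big)\,(\mu-\nu)(dy)\,ds .
\end{equation}
We set
\[
L:=\sup_{\mu,x,y}\Big\|\nabla^2_{x,y}\frac{\delta^2H}{\delta m^2}(\mu,x,y)
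\Big\|_{\mathrm{op}},
\qquad
\lambda:=\inf_{\mu,x}\lambda_{\min}\big(\nabla^2U_\mu(x)\big).
\]
These are the constants $\|\mathcal D_m^2H\|_{\mathbf{op},\infty}$ and
$\underline\lambda$ of \cite{AA}.

The proof of Theorem~\ref{thm:main} quotes three textbook facts, none of which
concerns Gibbs measures or convex potentials.
\begin{itemize}
\item \emph{Kantorovich--Rubinstein duality} \cite[Theorems 4.1 and 5.10]{V}.
For $\alpha,\beta\in\PP_1$ there are a coupling $(X,Y)$ of $\alpha,\beta$ and a
$1$-Lipschitz function $f:\R^d\to\R$ such that
\begin{equation}\label{eq:KR}
\W_1(\alpha,\beta)=\E|X-Y|,\qquad f(X)-f(Y)=|X-Y|\quad\text{a.s.}
\end{equation}
\item \emph{Rademacher's theorem.} A Lipschitz function on $\R^d$ is
differentiable almost everywhere.
\item The space $(\PP_1,\W_1)$ is complete, and convergence in it implies weak
convergence \cite[Theorems 6.9 and 6.18]{V}.
\end{itemize}

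\head{Assumptions} The first assumption is that of \cite[Theorem 1.1]{AA}. The
other two concern the dynamics, for which we take $p\le2$ so that $H$ is defined
on $\PP_2$.

\begin{assumption}[\texttt{The map $\Phi$}]\label{A1}
$L<\lambda$.
\end{assumption}

\begin{assumption}[\texttt{Overdamped dynamics}]\label{A2}
$L<\lambda$ and $K:=\sup_\mu|\nabla U_\mu(0)|<\infty$.
\end{assumption}

\begin{assumption}[\texttt{Kinetic dynamics}]\label{A3}
There are $\lambda_A,\lambda_B>0$ such that
$(A(v)-A(w))\cdot(v-w)\ge\lambda_A|v-w|^2$ for all $v,w$, and
$B(x)=\lambda_Bx+D(x)$. The constants $[A]_1$, $[D]_1$, $L$ and
$M:=\sup_\mu[\nabla U_\mu]_1$ are finite.
\end{assumption}

\subsection{Main results for the first-order case}

\begin{theorem}[\texttt{Contraction of $\Phi$}]\label{thm:main}
Assume A\,\ref{A1}. For every $p\ge0$, $\Phi$ maps $\PP_p$ into itself. If
$p\ge1$, then
\begin{equation}\label{eq:main}
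\W_1\big(\Phi(\mu),\Phi(\nu)\big)\le\frac L\lambda\,\W_1(\mu,\nu)
\qquad\text{for all }\mu,\nu\in\PP_p,
\end{equation}
and $\Phi$ has exactly one fixed point $\mu_\infty$ in $\PP_p$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofmain}. \end{proof}

\begin{theorem}[\texttt{Overdamped ergodicity}]\label{thm:over}
Assume A\,\ref{A2}. The laws $\mu_t,\nu_t$ of two solutions of \eqref{eq:over}
started in $\PP_2$ remain in $\PP_2$ and satisfy
\[
\W_2(\mu_t,\nu_t)\le e^{-(\lambda-L)t}\,\W_2(\mu_0,\nu_0),\qquad t\ge0 .
\]
The fixed point of $\Phi$ in $\PP_2$ is the only invariant law in $\PP_2$, so
one may take $\nu_t\equiv\mu_\infty$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofdyn}. \end{proof}

\subsection{Main result for the kinetic case}

\begin{theorem}[\texttt{Kinetic ergodicity}]\label{thm:kin}
Assume A\,\ref{A3}. There are $c,C,C'>0$, depending only on
$[A]_1,\lambda_A,\lambda_B$, with the following property. If $[D]_1+M+L\le c$,
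then the laws $\zeta_t,\bar\zeta_t$ of two solutions of \eqref{eq:kin} in
$\PP_2(\R^{2d})$ satisfy
\[
\W_2(\zeta_t,\bar\zeta_t)\le C'e^{-Ct}\,\W_2(\zeta_0,\bar\zeta_0),\qquad t\ge0,
\]
and \eqref{eq:kin} has exactly one invariant law in $\PP_2(\R^{2d})$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofdyn}. \end{proof}

\subsection{Comments on the assumptions}

Theorem~\ref{thm:main} needs no upper bound on $U_\mu$ or on its derivatives.
The definition of the flat derivative in \cite{AA} includes a growth bound
$|U_\mu(x)|\le C(1+|x|^p)$, which we never use. If that bound is imposed, strong
convexity forces $p\ge2$. This is a reason to prove the existence of the fixed
point beyond $p=1$.

In A\,\ref{A3}, as in \cite{BGM}, the condition $\lambda_B>[A]_1$ of \cite{AA}
is not needed.

\subsection{Examples}

\head{Two-body interaction} On $\PP_4$, let
\[
H(\mu)=\int\Big(|x|^4+\frac\kappa2|x|^2\Big)\mu(dx)
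+\frac12\iint G(x-y)\,\mu(dx)\mu(dy),
\]
where $G$ is even, $\mathcal C^2$, and $\|\nabla^2G\|_{\mathrm{op}}\le w$. Then
$U_\mu(x)=|x|^4+\frac\kappa2|x|^2+G*\mu(x)$, so $\lambda\ge\kappa-w$ and
$L\le w$. Thus A\,\ref{A1} holds when $\kappa>2w$, although $\nabla U_\mu$ is
not Lipschitz.

\head{Quadratic energy and sharpness} On $\PP_2$, let $m(\mu)=\int x\,d\mu$ and
$H(\mu)=\frac\lambda2\int|x|^2d\mu-\frac L2|m(\mu)|^2$. Then
$U_\mu(x)=\frac\lambda2|x|^2-L\,x\cdot m(\mu)$, and $\Phi(\mu)$ is Gaussian with
mean $\frac L\lambda m(\mu)$ and covariance $\lambda^{-1}I$. Two Dirac masses
give equality in \eqref{eq:main}. If $L=\lambda$, every Gaussian with this
covariance is a fixed point.

\section{Connection with partial differential equations}\label{sec:pde}

This section is motivation only. A density $\rho=e^{-U}$ solves the stationary
Fokker--Planck equation $\Delta\rho+\nabla\cdot(\rho\nabla U)=0$. For
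$X\sim e^{-U_0}$, $Y\sim e^{-U_1}$ and a smooth test function $f$, subtracting
the two weak formulations gives
\[
\E\big[\nabla f(X)\cdot\nabla U_0(X)-\nabla f(Y)\cdot\nabla U_1(Y)\big]
=\E\big[\Delta f(X)-\Delta f(Y)\big].
\]
The Poisson equation method builds a suitable test function by inverting the
generator. We test with the Kantorovich potential itself. By \eqref{eq:KR}, the
function $f(x)-f(y)-|x-y|$ is maximal at $(X,Y)$. Moving both points by the same
vector leaves $|x-y|$ unchanged, so formally $\Delta f(X)\le\Delta f(Y)$. This
is the doubling of variables familiar from viscosity solutions \cite{CIL}, and
the common translation plays the role of the common noise in a synchronous
coupling. Since $f$ is only Lipschitz, the proof below takes the expectation
first and differentiates afterwards.

\section{Proof of main theorems}\label{sec:proofs}

\subsection{Proof of the contraction theorem}\label{sec:proofmain}

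We start with an integrability remark. Let $U\in\mathcal C^2(\R^d)$ satisfy
$\nabla^2U\ge\lambda I$ with $\lambda>0$, and put $\rho=e^{-U}$. Then, for some
constant $C$,
\begin{equation}\label{eq:tails}
\rho(x)\le Ce^{-\lambda|x|^2/4}
\qquad\text{and}\qquad \nabla\rho\in L^1(\R^d).
\end{equation}
The first claim follows from
$U(x)\ge U(0)+\nabla U(0)\cdot x+\frac\lambda2|x|^2$. For the second, $\rho$
increases and then decreases along each line, so
$\int|\partial_i\rho|\,dx_i=2\max_{x_i}\rho$. By the first claim, this is
integrable in the remaining variables.

\begin{proposition}\label{prop:key}
Let $\rho_j=e^{-U_j}$, $j=0,1$, be probability densities with
$U_j\in\mathcal C^2$ and $\nabla^2U_j\ge\lambda I$, where $\lambda>0$. Then
\[
\lambda\,\W_1(\rho_0,\rho_1)\le\int|\nabla U_0-\nabla U_1|\,\rho_1\,dx .
\]
\end{proposition}

\begin{proof}
Take $X\sim\rho_0$, $Y\sim\rho_1$ and $f$ as in \eqref{eq:KR}. Both laws have
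densities, so $f$ is almost surely differentiable at $X$ and at $Y$.

\smallskip\noindent\textbf{First-order condition.} Almost surely,
\begin{equation}\label{eq:first}
\nabla f(X)=\nabla f(Y)=:\xi,\qquad|\xi|\le1,\qquad X-Y=|X-Y|\,\xi .
\end{equation}
This is clear if $X=Y$. Otherwise, differentiate the nonnegative function
$|x-y|-f(x)+f(y)$ in $x$ and in $y$ at its zero $(X,Y)$.

\smallskip\noindent\textbf{Second-order condition.} Since $f$ is $1$-Lipschitz,
\[
F(a):=\E\big[f(X+a)-f(Y+a)\big]\le\E|X-Y|=F(0),\qquad a\in\R^d .
\]
Put $r=\rho_0-\rho_1$. Dominated convergence and a change of variables give
\[
\nabla F(a)=\int\nabla f(x+a)\,r(x)\,dx=\int\nabla f(x)\,r(x-a)\,dx .
\]
By \eqref{eq:tails}, $r$ and $\nabla r$ are integrable. As translations are
continuous in $L^1$, the map $a\mapsto r(\cdot-a)$ is therefore $\mathcal C^1$
with values in $L^1$, with derivative $-\nabla r(\cdot-a)$. Since $\nabla f$ is
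bounded, $F$ is $\mathcal C^2$. At its maximum point $0$, using
$\nabla\rho_j=-\rho_j\nabla U_j$, we get
\begin{equation}\label{eq:second}
0\ge\Delta F(0)=-\int\nabla f\cdot\nabla r\,dx
=\E\big[\xi\cdot\big(\nabla U_0(X)-\nabla U_1(Y)\big)\big].
\end{equation}

\smallskip\noindent\textbf{Conclusion.} By \eqref{eq:first} and
$\nabla^2U_0\ge\lambda I$, we have
$\xi\cdot(\nabla U_0(X)-\nabla U_0(Y))\ge\lambda|X-Y|$, both sides being zero
when $X=Y$. Hence
\[
\xi\cdot\big(\nabla U_0(X)-\nabla U_1(Y)\big)
\ge\lambda|X-Y|-|\nabla U_0(Y)-\nabla U_1(Y)| .
\]
Take expectations and use \eqref{eq:second}.
\end{proof}

The interaction enters only through the following standard estimate, which is
also used in \cite{AA}.

\begin{lemma}\label{lem:lip}
If $L<\infty$ and $\mu,\nu\in\PP_p\cap\PP_1$, then
$\|\nabla U_\mu-\nabla U_\nu\|_\infty\le L\,\W_1(\mu,\nu)$.
\end{lemma}

\begin{proof}
For any measure $\eta\in\PP_p$ and any $x,x'$, the function
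$y\mapsto\frac{\delta^2H}{\delta m^2}(\eta,x,y)
-\frac{\delta^2H}{\delta m^2}(\eta,x',y)$
has gradient bounded by $L|x-x'|$. Its integral against $\mu-\nu$ is thus at
most $L|x-x'|\,\W_1(\mu,\nu)$. By \eqref{eq:flat}, $U_\mu-U_\nu$ is
$L\,\W_1(\mu,\nu)$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:tails}, $\Phi(\mu)$ is well defined and has moments of all orders.
Let $p\ge1$. Normalizing $e^{-U_\mu}$ only adds a constant to $U_\mu$, so
Proposition~\ref{prop:key} and Lemma~\ref{lem:lip} give \eqref{eq:main}.

Since $L<\lambda$, there is at most one fixed point. Moreover, the iterates
$\mu_k=\Phi^k(\delta_0)$ are Cauchy for $\W_1$ and converge to some
$\mu_\infty\in\PP_1$. It remains to check that $\mu_\infty\in\PP_p$, for then
\eqref{eq:main} gives $\Phi(\mu_\infty)=\lim_k\Phi(\mu_k)=\mu_\infty$. By
Lemma~\ref{lem:lip}, every $U_{\mu_k}-U_{\mu_0}$ is $R$-Lipschitz, where
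$R:=L\sup_k\W_1(\mu_k,\mu_0)<\infty$. Therefore
\[
\mu_{k+1}(dx)\le\frac{e^{R|x|}\,\mu_1(dx)}{\int e^{-R|y|}\,\mu_1(dy)} .
\]
By \eqref{eq:tails}, the $p$-th moments of the $\mu_k$ are bounded, and this
bound passes to the weak limit.
\end{proof}

\begin{remark}[\texttt{The $\W_\infty$ bound}]\label{rem:infty}
A change of cost gives \eqref{eq:main} with $\W_\infty$ on the left, as in
\cite{KMP}. In Proposition~\ref{prop:key}, suppose that
$\varepsilon:=\|\nabla U_0-\nabla U_1\|_\infty<\infty$. Put
\[
\theta(s)=\sqrt{1+(s-\varepsilon/\lambda)_+^2}-1,\qquad h(z)=\theta(|z|),
\]
so that $h$ is $\mathcal C^1$ and $1$-Lipschitz. Kantorovich duality
\cite[Theorem 5.10]{V} provides a coupling $(X,Y)$ and functions $f,g$ with
$f(x)-g(y)\le h(x-y)$ everywhere and equality almost surely at $(X,Y)$. These
functions can be taken conjugate for the cost, hence $1$-Lipschitz. The
first-order condition is now $\nabla f(X)=\nabla g(Y)=\nabla h(X-Y)$. The
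function $\E[f(X+a)-g(Y+a)]$ is maximal at $a=0$, and the computation leading to
\eqref{eq:second}, applied to each term, gives
\[
0\ge\E\big[\nabla h(X-Y)\cdot(\nabla U_0(X)-\nabla U_1(Y))\big]
\ge\E\big[\theta'(|X-Y|)\,(\lambda|X-Y|-\varepsilon)\big].
\]
The last integrand vanishes if $|X-Y|\le\varepsilon/\lambda$ and is positive
otherwise. So $|X-Y|\le\varepsilon/\lambda$ almost surely.
\end{remark}

\subsection{Proof of the ergodicity theorems}\label{sec:proofdyn}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
We have $x\cdot\nabla U_\mu(x)\ge\lambda|x|^2-K|x|\ge-K^2/(4\lambda)$. By
It\^o's formula, localization and Fatou's lemma,
\[
\E|X_t|^2\le\E|X_0|^2+\Big(2d+\frac{K^2}{2\lambda}\Big)t .
\]
In particular, the weakly continuous flows $\mu_t,\nu_t$ are continuous for
$\W_1$. Freeze these flows in \eqref{eq:over}. The resulting drifts are
continuous in $(t,x)$ by Lemma~\ref{lem:lip} and dissipative in $x$, so the
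frozen equations have unique global strong solutions \cite[Theorem 3.1.1]{LR}.
We may thus realize the two solutions $X,Y$ with one Brownian motion, starting
from a $\W_2$-optimal pair. For $Z=X-Y$, Lemma~\ref{lem:lip} gives
\[
\frac d{dt}|Z_t|^2\le-2\lambda|Z_t|^2+2L|Z_t|\,\E|Z_t|
\le-(2\lambda-L)|Z_t|^2+L\,\E|Z_t|^2 .
\]
Hence $u(t)=e^{(2\lambda-L)t}\,\E|Z_t|^2$ satisfies
$u(t)\le u(0)+L\int_0^tu$. Gr\"onwall's lemma gives $u(t)\le u(0)e^{Lt}$, which
is the claimed contraction.

The Gibbs measure of a nonexplosive gradient diffusion is invariant
\cite[Section 2.2]{R}. Therefore $\mu_\infty=\Phi(\mu_\infty)$ is invariant for
\eqref{eq:over}. Uniqueness follows from the contraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kin}]
By Lemma~\ref{lem:lip}, the coefficients of \eqref{eq:kin} are Lipschitz in the
state and, for $\W_2$, in the law. The equation is therefore well posed for
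square-integrable data \cite[Theorem 4.21]{CD} and defines a semigroup $(S_t)$
on $\PP_2(\R^{2d})$. Choose $c>0$ so small that
\begin{equation}\label{eq:c}
c<\min\big(\lambda_A,\lambda_B,\sqrt{\lambda_B}\big),\qquad
c\,(1+[A]_1)^2<4(\lambda_A-c)(\lambda_B-c).
\end{equation}
Drive two solutions by the same Brownian motion, starting from a
$\W_2$-optimal pair. Their differences $x,v$ in position and velocity are
$\mathcal C^1$ curves in the Hilbert space $L^2(\Omega;\R^d)$. They satisfy
$x'=v$ and $v'=-\lambda_Bx-a-b$, where $a$ is the difference of the friction
terms and $b$ is that of the terms $D+\nabla U$. By A\,\ref{A3} and
Lemma~\ref{lem:lip},
\[
\langle a,v\rangle\ge\lambda_A\|v\|^2,\qquad\|a\|\le[A]_1\|v\|,\qquad
\|b\|\le([D]_1+M+L)\|x\|\le c\|x\| .
\]
Following \cite{BGM}, let $Q=\lambda_B\|x\|^2+2c\langle x,v\rangle+\|v\|^2$.
Then
\begin{align*}
\tfrac12Q'&=c\|v\|^2-c\lambda_B\|x\|^2-\langle v+cx,\,a+b\rangle\\
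&\le-(\lambda_A-c)\|v\|^2-c(\lambda_B-c)\|x\|^2+c(1+[A]_1)\|x\|\,\|v\| .
\end{align*}
By \eqref{eq:c}, $Q$ is comparable to $\|x\|^2+\|v\|^2$, and the last line is a
negative definite form in $(\|x\|,\|v\|)$. Thus $Q'\le-2CQ$ for some $C>0$,
which gives the estimate.

For large $T$, the map $S_T$ is a strict contraction of the complete space
$(\PP_2(\R^{2d}),\W_2)$, so it has a unique fixed point $\zeta_\infty$. Each
$S_t\zeta_\infty$ is also fixed by $S_T$, and hence equals $\zeta_\infty$.
\end{proof}

\end{document}
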